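# Multilevel Wasserstein Means with Many Groups: Consistency and Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

The multilevel Wasserstein means (MWM) estimator of Ho et al. (2017) clusters the observations within each of $m$ groups and, at the same time, clusters the groups. Ho et al. proved that it is consistent when $m$ is fixed and the domain is bounded. We prove consistency under second moments alone, for fixed or growing $m$. Our main result is the minimax rate on a cube, both for the excess risk of the global clusters and for the optimal value. With $n$ observations per group, the rate is
$$m^{-1/2}+(n\log m)^{-1/2}+n^{-1}.$$
This holds in every dimension as long as $\log m$ is at most a small power of $n$, and without restriction in dimensions one and two. No smoothness, separation or uniqueness is assumed. The rate is attained by a debiased version of MWM. MWM itself does not improve on $n^{-1/2}$, however many groups are observed.

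## 1 Introduction

Grouped data often consist of many small groups. The image corpus analyzed by Ho et al. (2017), for instance, has 1,800 groups, each made up of the annotated regions of one image. Their multilevel Wasserstein means (MWM) method summarizes each group by a discrete measure (its local clusters), and summarizes these measures by a few representatives (the global clusters). Their Theorems 4.1 and 4.2 show that the optimal value and the solutions converge as the group sizes grow. The number $m$ of groups is fixed, and no rate is given. Convergence of the solutions is proved on bounded domains and conjectured on $\mathbb R^d$. The journal version (Huynh et al., 2021) adds a weight that balances the two levels.

Two lines of work bear on rates. The first concerns plug-in estimators. Portales et al. (2025) give a uniform $n^{-1/2}$ bound for the transport cost to measures with $k$ atoms, which yields an $n^{-1/2}$ bound for the averaged MWM objective on bounded domains. The second shows that a large population can be learned more accurately than any of its members. For $m$ coins tossed $n$ times each, Tian et al. (2017) and Vinayak et al. (2019) obtain the rates $n^{-1}$ and $(n\log m)^{-1/2}$ for the law of the biases. For barycenters of distributions on the line, Peng et al. (2026) use binomial mixtures to correct the bias caused by small samples. A recent preprint (arXiv:2612.35086) finds the three minimax regimes of that problem, with unsquared errors $n^{-1/2}$, $(n\log m)^{-1/4}$ and $m^{-1/2}$.

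These last results are the closest to ours, and they are one-dimensional. In multilevel clustering each group is an arbitrary distribution in dimension $d$, and the objective is nonconvex at both levels. We show that the within-group error is nevertheless of the same order as for coins. The main new step is a margin inequality that holds for every population: at optimal global clusters, few groups have two distant local clusterings that are both nearly optimal. For most groups a pilot sample therefore reduces the loss, up to a negligible remainder, to a function of boundedly many means. That function can be debiased.

Our contributions are (i) the minimax rate for the global clusters and the optimal value; (ii) a debiased estimator that attains it, and a proof that MWM does not; and (iii) consistency of MWM on unbounded domains, for fixed or growing $m$.

Section 2 gives background. Section 3 formulates the problem with many groups and describes the estimator. Section 4 states the results, and Section 5 discusses what remains open. All proofs are in the appendices.

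## 2 Background

Let $\Theta\subset\mathbb R^d$ be closed. We write $\mathcal P_2(\Theta)$ for the probability measures on $\Theta$ with finite second moment, $\mathcal O_k$ for those with at most $k$ atoms, and $Pf=\int f\,dP$. The Euclidean and $\ell_1$ norms are $|\cdot|$ and $|\cdot|_1$. The positive constants $c,C$ may change from line to line. They depend only on $d$, $k$ and the parameters $M,\tau$ of Section 3.

**Wasserstein distances.** The quantity $W_2^2(P,P')$ is the least value of $\mathbb E|X-X'|^2$ over couplings of $P$ and $P'$. Applying the same construction to the metric space $(\mathcal P_2(\Theta),W_2)$, or to its powers, gives a distance between laws of random measures, also written $W_2$. Minimizing $W_2^2(G,P)$ over $G\in\mathcal O_k$ is the $k$-means problem for $P$ (Pollard, 1982).

**Semi-discrete duality.** Suppose that $\Theta=[0,1]^d$, and let
$$\mathcal F=\Big\{x\mapsto\min_{l\le k}\big(|x-\theta_l|^2+w_l\big):\ \theta_l\in\Theta,\ w_l\in[0,d]\Big\},\qquad f^c(y)=\min_{x\in\Theta}\big(|x-y|^2-f(x)\big).$$
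Each $f\in\mathcal F$ takes values in $[0,2d]$, and $f$ and $f^c$ are $2\sqrt d$-Lipschitz on $\Theta$. For $G\in\mathcal O_k$ we have (see Appendix A)
$$W_2^2(G,P)=\max_{f\in\mathcal F}\,(Pf+Gf^c).\tag{1}$$
Thus $W_2^2(G,\cdot)$ is 1-Lipschitz for the pseudometric $D(P,P')=\sup_{f\in\mathcal F}|Pf-P'f|$.

## 3 Clustering with many groups

Let $P^1,\dots,P^m$ be i.i.d. with an unknown law $Q$ on $\mathcal P_2(\Theta)$. Given these, group $j$ consists of $n$ independent observations from $P^j$, with empirical measure $P^j_n$. We allow $k$ local clusters per group and $M$ global clusters.

### 3.1 Multilevel Wasserstein means

**Problem formulation.** After division by $m$, the MWM objective is
$$\frac1m\sum_{j=1}^mW_2^2(G_j,P_n^j)+\tau\,W_2^2\Big(\mathcal H,\frac1m\sum_{j=1}^m\delta_{G_j}\Big).\tag{2}$$
It is minimized over $G_j\in\mathcal O_k$ and over laws $\mathcal H$ on $\mathcal P_2(\Theta)$ with at most $M$ atoms. Ho et al. ask for exactly $M$ atoms. That set is not closed, and we use its closure. They take $\tau=1/m$, while Huynh et al. allow any weight $\tau=\lambda/m$. Keeping $\tau$ fixed keeps both levels in the objective as $m$ grows.

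For $\mathbf H=(H_1,\dots,H_M)\in\mathcal P_2(\Theta)^M$, put
$$L(P,G,H)=W_2^2(G,P)+\tau W_2^2(G,H),\qquad \varphi(P,H)=\min_{G\in\mathcal O_k}L(P,G,H),\qquad \varphi(P,\mathbf H)=\min_i\varphi(P,H_i).$$
By Proposition B.4 of Ho et al., minimizing (2) amounts to minimizing $\widehat R(\mathbf H)=m^{-1}\sum_j\varphi(P_n^j,\mathbf H)$. We write $\widehat{\mathbf H}$ for a minimizer and $\widehat V$ for the minimum. The population risk and the optimal value are
$$R(\mathbf H)=\int\varphi(P,\mathbf H)\,dQ(P),\qquad V=V(Q)=\inf_{\mathbf H}R(\mathbf H).$$
The supports of the $H_i$ are unrestricted.

Let $\kappa=\tau/(1+\tau)$. The triangle inequality gives
$$\varphi(P,H)\ge\kappa W_2^2(P,H),\qquad \big|\varphi(P,H)^{1/2}-\varphi(P,H')^{1/2}\big|\le\sqrt\tau\,W_2(H,H').\tag{3}$$
If $H\in\mathcal O_k$, the choice $G=H$ gives $\varphi(P,H)\le W_2^2(P,H)$. On the cube, (1) gives
$$|L(P,G,H)-L(P',G,H')|\le D(P,P')+\tau D(H,H')\qquad(G\in\mathcal O_k),\tag{4}$$
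and the same bound holds for $\varphi$.

**Example.** Let $M=1$ and $k\ge2$, and let every group have law $\frac12(\delta_0+\delta_1)$, so that $V=0$. The empirical frequencies of two groups differ by about $n^{-1/2}$. This difference equals the *squared* distance between their empirical measures. By (3), $\widehat V$ is of order $n^{-1/2}$ even for very large $m$. Averaging over groups does not remove this error, because it is a bias.

### 3.2 Debiased multilevel Wasserstein means

Throughout this subsection $\Theta=[0,1]^d$.

**High level idea.** With many groups we can afford an estimate of $\varphi(P^j,\mathbf H)$ that has a large variance, provided its bias is small. We smooth the functional and estimate the smoothed version almost without bias. This device comes from the estimation of nonsmooth functionals (Lepski et al., 1999; Cai and Low, 2011). We need a version whose cost does not depend on the number of variables.

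Let $\psi:\Theta\to\mathbb R^N$ satisfy $|\psi(x)|_1\le1$ for all $x$, and let $\Psi:\mathbb R^N\to[-A,A]$, both measurable. Let $\xi$ have i.i.d. coordinates with density proportional to $(\sin(x/10)/x)^{10}$. These are symmetric and have finite eighth moments, and their characteristic function vanishes outside $[-1,1]$. For $0<\ell\le n$, set
$$b=\sqrt{n\ell}/4,\qquad \nu=n/4,\qquad U(z)=\mathbb E\,\Psi(z+\xi/b).$$
With $\partial_v$ the derivative in direction $v$, define
$$T[\Psi,\psi]=\sum_{s=0}^n e^{-\nu}\frac{\nu^s}{s!}\Big[\prod_{i=1}^s\big(1+\nu^{-1}\partial_{\psi(X_i)}\big)U\Big](0).$$

**Lemma 3.1.** *If $X_1,\dots,X_n$ are i.i.d. with law $P$, then $|T[\Psi,\psi]|\le Ae^{\ell}$ and*
$$\big|\mathbb E\,T[\Psi,\psi]-\mathbb E\,\Psi(P\psi+\xi/b)\big|\le Ae^{-n/5}.$$

**Algorithm description.** Suppose that each group has $3n$ observations, which affects only constants. Let $C_0$ be the constant in (8) and $p=p(d,k)\ge2$ the exponent in Lemma B.3. Set
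$$\gamma=\min\Big\{\frac1{16p},\frac1{8(d+1)}\Big\},\quad \eta=C_0\sqrt{\frac{\log n}n},\quad r=n^{-1/(4p)},\quad \varepsilon=n^{-1/2-\gamma},\quad \ell=\min\Big\{n,\frac\gamma4\log m\Big\}.$$
Let $\mathcal N$ be a smallest $\varepsilon$-net of $\mathcal P_2(\Theta)^M$ for the pseudometric $\max_iD(H_i,H_i')$.

**Algorithm 1 (debiased MWM).** Split each group into three equal parts, and let $\mu,\mu'$ be the empirical measures of the first two. For each group and each $\mathbf H\in\mathcal N$, compute a score as follows.

1. For $i\le M$, let $\bar G_i$ minimize $L(\mu,\cdot,H_i)$ over $\mathcal O_k$. Put
$$\mathcal B_i=\{G\in\mathcal O_k:W_2(G,\bar G_i)\le r\},\qquad \mathcal F_i=\{f\in\mathcal F:\mu f+\bar G_if^c\ge W_2^2(\bar G_i,\mu)-6\sqrt d\,r\}.$$
2. Choose $\psi:\Theta\to\mathbb R^{M(k+1)}$ and decompositions $f=a(f)\cdot\psi+e_f$ for $f\in\bigcup_i\mathcal F_i$, as in Lemma B.4.
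3. For a bounded function $u$ on $\bigcup_i\mathcal F_i$, let
$$\Phi(u)=\min_i\inf_{G\in\mathcal B_i}\Big[\sup_{f\in\mathcal F_i}\big(u(f)+Gf^c\big)+\tau W_2^2(G,H_i)\Big].$$
Let $\Psi(z)$ be $\Phi\big(f\mapsto a(f)\cdot z+\mu'e_f\big)-\varphi(\mu,\mathbf H)$, clipped to $[-\eta,\eta]$.
4. The score is $\varphi(\mu,\mathbf H)+T[\Psi,\psi]$, with $T$ computed from the third part.

Let $\widetilde R(\mathbf H)$ be the average score over the groups. Return a minimizer $\widetilde{\mathbf H}$ of $\widetilde R$ over $\mathcal N$, and the minimum $\widetilde V$.

## 4 Consistency results and minimax rates

We begin with consistency. To compare solutions for different $m$, call the law of a triple $(P,G,H)$ a *plan* for $Q$ if $P\sim Q$, $G\in\mathcal O_k$, and $H$ takes at most $M$ values. A plan is *optimal* if its cost $\mathbb EL(P,G,H)$ takes the least possible value, which is $V(Q)$.

A minimizer $(\widehat G_1,\dots,\widehat G_m,\widehat{\mathcal H})$ of (2) defines the law $\widehat\Gamma$ of $(P^J,\widehat G_J,H)$. Here $J$ is uniform on $\{1,\dots,m\}$, and $H\sim\widehat{\mathcal H}$ is optimally coupled with $\widehat G_J$.

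**Theorem 4.1.** *Let $\Theta\subset\mathbb R^d$ be closed, possibly all of $\mathbb R^d$.*

*(a) Fix $m$, $\tau>0$ and $P^1,\dots,P^m\in\mathcal P_2(\Theta)$, and allow group $j$ its own $k_j$ and $n_j$. Let $\mathcal S$ be the set of minimizers of (2) with $P^j$ in place of $P^j_{n_j}$. Then $\mathcal S$ is nonempty and, almost surely as $\min_jn_j\to\infty$,*
$$\inf_{(\mathbf G^0,\mathcal H^0)\in\mathcal S}\ \sum_{j=1}^mW_2^2(\widehat G_j,G_j^0)+W_2^2(\widehat{\mathcal H},\mathcal H^0)\to0.$$

*(b) Fix $\tau>0$ and $Q\in\mathcal P_2(\mathcal P_2(\Theta))$. Let $m\to\infty$, and let $n=n(m)$ be nondecreasing and unbounded. Then the $W_2$ distance from $\widehat\Gamma$ to the set of optimal plans tends to zero almost surely.*

*(c) In (b), take instead $\tau=1/m$, and suppose that $Q$-almost every $P$ has a unique nearest point $G_P$ in $\mathcal O_k$. The conclusion then holds for the set of plans $(P,G_P,H)$ that minimize $\mathbb EW_2^2(G_P,H)$.*

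For the rates, let $\Theta=[0,1]^d$. We consider two errors, one for each of the two theorems of Ho et al.: the excess risk $R(\widetilde{\mathbf H})-V$ of estimated global clusters, and the error $|\widetilde V-V|$ of an estimated value. Let $\mathfrak M(m,n)$ denote either of the minimax risks
$$\inf_{\widetilde{\mathbf H}}\sup_Q\mathbb E\big[R(\widetilde{\mathbf H})-V\big],\qquad \inf_{\widetilde V}\sup_Q\mathbb E|\widetilde V-V|.$$
The infima are over all estimators and the suprema over all laws on $\mathcal P_2(\Theta)$. The following is our main result.

**Theorem 4.2.** *Let $d\ge1$, $k\ge2$, $M\ge1$ and $\tau>0$, and put*
$$\rho(m,n)=\frac1{\sqrt m}+\frac1{\sqrt{n\log m}}+\frac1n.$$
*With $\gamma=\gamma(d,k)>0$ as above, the following hold for all $m,n\ge2$.*

*(a) In every dimension,*
$$c\,\rho(m,n)\le\mathfrak M(m,n)\le C\big(\rho(m,n)+n^{-1/2-\gamma}\big).$$
*In particular, $\mathfrak M(m,n)\asymp\rho(m,n)$ whenever $\log m\le n^{2\gamma}$.*

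*(b) If $d\le2$, then $\mathfrak M(m,n)\asymp\rho(m,n)$ with no restriction on $m$. If $d=3$, then $\mathfrak M(m,n)\le C\rho(m,n)(\log n)^{5/2}$.*

The next statement shows that the debiasing is needed.

**Proposition 4.3.** *In the same setting, the worst-case expectation of either error of MWM is of order $m^{-1/2}+n^{-1/2}$, whichever minimizer is chosen.*

**Remark.** (i) Theorem 4.1(a) proves the conjecture made after Theorem 4.2 of Ho et al. (ii) MWM is minimax optimal when $m=O(n)$. When $n\to\infty$ and $m/n\to\infty$ it is not. For $m=n^2$, for example, it loses a factor $\sqrt{\log n}$. (iii) The upper bounds use only the independence of the groups. They also hold for deterministic $P^1,\dots,P^m$, with $Q=m^{-1}\sum_j\delta_{P^j}$.

## 5 Discussion

Global clusters can borrow strength across groups, and Theorem 4.2 measures how much. Three questions remain open. First, for $\log m>n^{2\gamma}$ our bounds can differ by a logarithmic factor when $d=3$, and by a power of $n$ when $d\ge4$. We have not tried to optimize $\gamma$. Second, the rates are for fixed $d,k,M,\tau$. For the vanishing weight $\tau=1/m$ with growing $m$, we have proved only consistency. Third, Algorithm 1 searches a very large net and is not a practical method. It would be useful to build its correction into the alternating updates of Ho et al.

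## Appendix A: Standard facts

**Optimal transport** (Villani, 2009, Chapters 5 and 6). The distance $W_2$ is weakly lower semicontinuous. Convergence in $W_2$ is equivalent to weak convergence together with uniform integrability of second moments. Empirical measures of a law with finite second moment converge to it in $W_2$ almost surely.

For $G=\sum_lp_l\delta_{\theta_l}$ on the cube, Kantorovich duality reads
$$W_2^2(G,P)=\max_w\Big\{P\min_l\big(|\cdot-\theta_l|^2+w_l\big)-\sum_lp_lw_l\Big\}.$$
Given an optimal $w$, a coupling is optimal exactly when it sends almost every $x$ to indices attaining the minimum. We may normalize $\min_lw_l=0$. Lowering any $w_l>d$ to $d$ then leaves the minimum unchanged. Since $f^c(\theta_l)\ge-w_l$, this and weak duality give (1).

**Empirical processes** (van der Vaart and Wellner, 1996, Sections 2.2 and 2.6). Let $h_1,\dots,h_m$ be independent random functions on a pseudometric space with covering numbers $N(t)$. If they are bounded by $C$ and $C$-Lipschitz, Dudley's inequality gives
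$$\mathbb E\sup\Big|\frac1m\sum_j(h_j-\mathbb Eh_j)\Big|\le\frac C{\sqrt m}\Big(1+\int_0^\infty\sqrt{\log N(t)}\,dt\Big).\tag{5}$$
Suppose that each of $S_1,\dots,S_K$ is a sum of independent centered variables bounded by $A$, and has variance at most $\sigma^2$. Bernstein's inequality gives
$$\mathbb E\max_i|S_i|\le C\big(\sigma\sqrt{\log 2K}+A\log 2K\big).\tag{6}$$

Call a class of functions bounded by $C$ *parametric* if its sup-norm covering numbers are at most $(C/t)^C$ for $t\le1$. The class $\mathcal F$ is compact and parametric. For a parametric class $\mathcal E$, applying (6) to a $1/n$-net gives
$$\mathbb E\sup_{e\in\mathcal E}|(P_n-P)e|\le C\Big(\sup_{e\in\mathcal E}(Pe^2)^{1/2}\sqrt{\frac{\log n}n}+\frac{\log n}n\Big).\tag{7}$$
By (5), and by Hoeffding's inequality on a $1/n$-net, there is a constant $C_0$ such that
$$\mathbb ED(P_n,P)\le\frac C{\sqrt n},\qquad \mathbb P\Big(D(P_n,P)>C_0\sqrt{\frac{\log n}n}\Big)\le\frac1n.\tag{8}$$
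The first bound in (8) underlies the results of Portales et al. (2025).

Intersections of a bounded number of half-spaces form a VC class. Their indicators therefore have covering numbers at most $(C/t)^C$ in $L^2$ of any probability measure.

**Functions of exponential type** (Duffin and Schaeffer, 1937). If $u$ is entire of exponential type at most $b$, and is real and bounded by $A$ on $\mathbb R$, then $u'^2+b^2u^2\le b^2A^2$ on $\mathbb R$.

**Le Cam's two-point bound.** Suppose that two laws of the data are within total variation $1/2$, and that the two nonnegative losses of every decision sum to at least $a$. Then every estimator has expected loss at least $a/4$ under one of the laws.

## Appendix B: Consistency and the general upper bound

We start with a compactness lemma. It adapts to two levels the arguments of Le Gouic and Loubes (2017) and del Barrio et al. (2019) for barycenters and their clustering version.

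**Lemma B.1.** *Let $Q_t\to Q$ in $W_2$. Let $(P_t,G_t,H_t)$ be plans for $Q_t$ with $\mathbb EW_2^2(G_t,P_t)$ and $\mathbb EW_2^2(G_t,H_t)$ bounded. Along a subsequence they can be coupled with a plan $(P,G,H)$ for $Q$ so that $\mathbb EW_2^2(P_t,P)\to0$ and*
$$\liminf\mathbb EW_2^2(G_t,P_t)\ge\mathbb EW_2^2(G,P),\qquad \liminf\mathbb EW_2^2(G_t,H_t)\ge\mathbb EW_2^2(G,H).$$
*If the first sequence converges to its lower bound, then $\mathbb EW_2^2(G_t,G)\to0$. If both do, then also $\mathbb EW_2^2(H_t,H)\to0$.*

*Proof.* Give the first coordinate the $W_2$ topology and the other two the weak topology. The second moments of $G_t$ and $H_t$ have bounded means, and sublevel sets of the second moment are weakly compact. The plans are therefore tight. By the theorems of Prokhorov and Skorokhod, a subsequence can be realized so that it converges almost surely.

Having at most a given number of atoms is preserved by weak limits, so the limit is a plan. The two inequalities follow from lower semicontinuity and Fatou's lemma. The second moments of the $P_t$ are uniformly integrable, so $\mathbb EW_2^2(P_t,P)\to0$.

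We use the following fact. If $A_t\to A$ in $W_2$, $B_t\to B$ weakly, and $W_2(A_t,B_t)\to W_2(A,B)<\infty$, then $B_t\to B$ in $W_2$. To see this, realize optimal couplings $(X_t,Y_t)$ so that a subsequence converges almost surely to $(X,Y)$. Then $\mathbb E|X-Y|^2\ge\lim\mathbb E|X_t-Y_t|^2$. Hence $|X_t-Y_t|^2$ is uniformly integrable, and so is $|Y_t|^2$.

Now suppose that $\mathbb EW_2^2(G_t,P_t)\to\mathbb EW_2^2(G,P)$. Together with the almost sure lower bound on the limit inferior, this gives $W_2^2(G_t,P_t)\to W_2^2(G,P)$ in $L^1$. The fact above, applied along almost surely convergent subsequences, gives $W_2(G_t,G)\to0$ in probability. Uniform integrability gives convergence in mean square. The same argument then applies to the pair $(G_t,H_t)$. ∎

**PROOF OF THEOREM 4.1.** Let $\Delta^2=m^{-1}\sum_jW_2^2(P^j_{n_j},P^j)$. By Minkowski's inequality, replacing the empirical measures by the $P^j$ changes the square root of (2) by at most $\Delta$. In each part it suffices to show that every subsequence has a further subsequence converging to a point of the target set.

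(a) Here $\Delta\to0$ almost surely, so the cost of $\widehat\Gamma$ tends to the population infimum. Pass to a subsequence along which each $\widehat G_j$ converges weakly, to $G_j^0\in\mathcal O_{k_j}$ say. Apply Lemma B.1, carrying the label $J$ as an extra coordinate, so that $(P,G)=(P^J,G_J^0)$ in the limit. Let $\mathcal H^0$ be the law of $H$.

The cost of the limit is at least the population objective at $(\mathbf G^0,\mathcal H^0)$. By the lemma it is at most the infimum. Thus $(\mathbf G^0,\mathcal H^0)\in\mathcal S$, and both sequences in the lemma converge to their lower bounds. The last assertion of the lemma gives the claim.

(b) We first show that $\Delta\to0$ almost surely. Let $\Delta_A$ be the same quantity after applying $x\mapsto x1\{|x|\le A\}$ to all measures, and let $g(x)=|x|^21\{|x|>A\}$. Then
$$\Delta\le\Delta_A+\Big(\frac1m\sum_jP_n^jg\Big)^{1/2}+\Big(\frac1m\sum_jP^jg\Big)^{1/2}.$$
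Bound each summand of $\Delta_A^2$ by its supremum over $n\ge n_0$. These suprema are bounded and i.i.d., and their mean tends to zero as $n_0\to\infty$. Hence $\Delta_A\to0$.

The first average is a reverse martingale in $m$, because $n(m)$ is nondecreasing and the law of the array is invariant under permutations of the groups and within groups. Both averages therefore converge almost surely. By the law of large numbers their limit is $\int Pg\,dQ$, which vanishes as $A\to\infty$. So $\Delta\to0$.

It follows that both $m^{-1}\sum_j\delta_{P^j}$ and $\widehat Q=m^{-1}\sum_j\delta_{P^j_n}$ converge to $Q$ in $W_2$. By Minkowski's inequality, $V(\cdot)^{1/2}$ is 1-Lipschitz for $W_2$. Since $\widehat V=V(\widehat Q)$, the cost of $\widehat\Gamma$ tends to $V(Q)$. Lemma B.1 now applies as in (a).

(c) Let $V_0(Q)=\int\min_{G\in\mathcal O_k}W_2^2(G,P)\,dQ$. Its square root is also 1-Lipschitz. Compare the solution with separate $k$-means solutions and one fixed Dirac measure as global cluster. This shows that the first term of (2) is at most $V_0(\widehat Q)+O(1/m)$, so it tends to $V_0(Q)$.

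The quantity $\mathbb EW_2^2(\widehat G_J,H)$ is the optimal $M$-means cost of the law of $\widehat G_J$, and in particular it is bounded. In Lemma B.1 we thus get $G=G_P$ and $\mathbb EW_2^2(G_t,G)\to0$. The square root of the optimal $M$-means cost is 1-Lipschitz in the law being clustered. Hence the second sequence converges to the optimal cost for $G_P$, which forces equality in the second inequality too. ∎

From now on $\Theta=[0,1]^d$.

**PROOF OF LEMMA 3.1.** Consider the bounded real functions on $\mathbb R^N$ whose Fourier transforms are supported in $[-b,b]^N$. The function $U$ is one of them. On a line with direction $v$, where $|v|_1\le1$, such a function has exponential type at most $b$. By the Duffin–Schaeffer inequality, $\partial_v$ maps this space to itself with norm at most $b$. By the same inequality and Cauchy–Schwarz, $1+\nu^{-1}\partial_v$ has norm at most
$$q=\sqrt{1+b^2/\nu^2}=\sqrt{1+\ell/n}\le\sqrt2.$$
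Hence $|T|\le Ae^{\nu(q-1)}\le Ae^{\ell/8}$.

Let $z=P\psi$. The bracket in the $s$th term of $T$ has mean $(1+\nu^{-1}\partial_z)^sU(0)$. Summing over all $s\ge0$, an absolutely convergent rearrangement gives
$$\sum_{s\ge0}e^{-\nu}\frac{\nu^s}{s!}(1+\nu^{-1}\partial_z)^sU(0)=\sum_{i\ge0}\frac{\partial_z^iU(0)}{i!}=U(z).$$
The terms with $s>n$ contribute at most $A2^{-n}e^{\nu(2q-1)}\le Ae^{-n/5}$. ∎

The next lemma shows that the global clusters need no bound on their supports. It uses stratified sampling, as in Makovoz (1996). Put $\beta=d/(d+1)$.

**Lemma B.2.** *For $0<t\le1$, the space $(\mathcal P_2(\Theta),D)$ has a $t$-net of size at most $\exp(Ct^{-2\beta})$.*

*Proof.* Partition $\Theta$ into $N\ge2$ equal cubes. Given $H$, draw $\lceil NH(S)\rceil$ independent points from $H(\cdot\mid S)$ in each cube $S$ of positive mass, and share the mass $H(S)$ equally among them. This gives a measure $H'$ with at most $2N$ atoms.

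For fixed $f\in\mathcal F$, the difference $H'f-Hf$ is a sum of at most $2N$ independent centered terms bounded by $CN^{-1-1/d}$. Applying (6) to an $N^{-2}$-net of $\mathcal F$ shows that some realization satisfies
$$D(H,H')\le CN^{-1/2-1/d}\sqrt{\log N}.$$
Rounding the atoms and weights to precision $N^{-3}$ adds at most $CN^{-2}$, and leaves at most $\exp(CN\log N)$ possible measures. The claim follows because $\beta>d/(d+2)$. ∎

Since $\beta<1$, the entropy integral converges. By (4) and (5), any independent random measures $\mu_1,\dots,\mu_m$ satisfy
$$\mathbb E\sup_{\mathbf H}\Big|\frac1m\sum_j\big(\varphi(\mu_j,\mathbf H)-\mathbb E\varphi(\mu_j,\mathbf H)\big)\Big|\le\frac C{\sqrt m}.\tag{9}$$

We turn to the margin inequality. It is a quantitative relative of the fact that a measure gives no mass to the Voronoi boundaries of its optimal quantizers (Graf and Luschgy, 2000).

By compactness, $R$ has a minimizer $\mathbf H^*$. Let $i(P)$ be the smallest index attaining $\varphi(P,\mathbf H^*)$. Call $P$ *$(\delta,r)$-unstable* if there are $G,G'\in\mathcal O_k$ with $W_2(G,G')\ge r$ that both minimize $L(P,\cdot,H^*_{i(P)})$ to within $\delta$. The unstable set is Borel, because for a fixed index the condition is closed in $P$.

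**Lemma B.3.** *There is $p=p(d,k)\ge2$ such that, for every $Q$, $\delta>0$ and $0<r\le1$,*
$$Q\{P:\ P\text{ is }(\delta,r)\text{-unstable}\}\le C\delta r^{-p}.$$

*Proof.* Fix $i$, and write $H=H_i^*$ and $\mathcal A=\{P:i(P)=i\}$. Then $H$ minimizes $\int_{\mathcal A}\varphi(P,\cdot)\,dQ$, since otherwise replacing it would lower $R$. Let $Z\sim H$, and let $S$ be an independent uniform variable on $[0,1]$. Norms $\|\cdot\|$ and inner products refer to the $L^2$ space of $\mathbb R^d$-valued functions of $(Z,S)$.

*Step 1: a finite set of directions.* Given $G\in\mathcal O_k$, take an optimal dual vector $w$ for $(G,H)$. Let $I(z)$ be the set of indices minimizing $|z-\theta_l|^2+w_l$. In an optimal coupling, replace the conditional law of the index given $Z$ by its conditional law given $I(Z)$. The marginals are unchanged and the index still lies in $I(Z)$, so the new coupling is optimal.

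Realizing this coupling with $S$ gives a variable $Y_G\sim G$ with $\|Y_G-Z\|=W_2(G,H)$. It is constant on each cell of a partition into at most $k2^k$ sets of the form $\{I(z)=I\}\times(\text{interval})$. These sets are intersections of boundedly many half-spaces of $\mathbb R^{d+1}$. So the differences $Y_G-Y_{G'}$ have an $r/4$-net of size at most $Cr^{-p_0}$, where $p_0=p_0(d,k)$.

Let $\mathcal U$ consist of the nonzero points of this net, scaled to norm one. If $W_2(G,G')\ge r$, then $\|Y_G-Y_{G'}\|\ge r$, and the nearest net point has norm at least $3r/4$. Hence some $u\in\mathcal U$ satisfies
$$\langle u,Y_G-Y_{G'}\rangle\ge r/2.\tag{10}$$

*Step 2: perturbing the global cluster.* Fix $u\in\mathcal U$ and put $t=3\delta/(\tau r)$. Let $H^\pm$ be the law of the projection of $Z\pm tu$ onto $\Theta$. Projection does not increase distances to points of $\Theta$, so
$$W_2^2(G,H^\pm)\le W_2^2(G,H)\mp2t\langle u,Y_G-Z\rangle+t^2.$$
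Define
$$J_u(P)=2\varphi(P,H)+2\tau t^2-\varphi(P,H^+)-\varphi(P,H^-).$$
Using any $G$ for $H^+$ and any $G'$ for $H^-$ gives
$$J_u(P)\ge2\tau t\langle u,Y_G-Y_{G'}\rangle-\big[L(P,G,H)+L(P,G',H)-2\varphi(P,H)\big].$$
Taking $G=G'$ to be an exact minimizer shows that $J_u\ge0$. The optimality of $H$ gives $\int_{\mathcal A}J_u\,dQ\le2\tau t^2$.

If $P\in\mathcal A$ is unstable, then (10) gives $J_u(P)\ge\tau tr-2\delta=\delta$ for some $u\in\mathcal U$. By Markov's inequality, such $P$ have total mass at most
$$|\mathcal U|\,\frac{2\tau t^2}\delta=|\mathcal U|\,\frac{18\delta}{\tau r^2}.$$
Sum over $i$ and take $p=p_0+2$. ∎

The last lemma supplies the features in Algorithm 1. It uses a basis of maximal determinant, also known as a barycentric spanner (Awerbuch and Kleinberg, 2008). Let $\mathcal E$ be the parametric class of functions $f_0-\sum_{l=1}^{k+1}\alpha_lf_l$ with $f_l\in\mathcal F$ and $|\alpha_l|\le1$.

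**Lemma B.4.** *In Step 2 of Algorithm 1, one can choose $\psi$ and $a(f)$, depending only on $\mu$ and $\mathbf H$, so that*
$$|\psi(x)|_1\le1,\qquad |a(f)|_1\le C,\qquad e_f\in\mathcal E,\qquad \mu|e_f|\le Cr.$$

*Proof.* Fix $i$. List the atoms of $\bar G_i$ as $\theta_1,\dots,\theta_k$, with repetitions if needed, and let $(X,Y)$ be an optimal coupling of $\mu$ and $\bar G_i$. For $f\in\mathcal F_i$, the slack
$$s_f=|X-Y|^2-f(X)-f^c(Y)$$
is nonnegative and has mean at most $6\sqrt d\,r$.

The vectors $v(f)=(1,f^c(\theta_1),\dots,f^c(\theta_k))$, for $f\in\mathcal F_i$, form a compact set. Choose among them a basis $(v(f_l))_l$ of their span with the largest absolute determinant. By Cramer's rule, each $v(f)$ equals $\sum_l\alpha_lv(f_l)$ with $|\alpha_l|\le1$. In particular $\sum_l\alpha_l=1$ and $f^c(Y)=\sum_l\alpha_lf_l^c(Y)$.

Therefore $e_f=f-\sum_l\alpha_lf_l$ satisfies $e_f(X)=\sum_l\alpha_ls_{f_l}-s_f$, and so $\mu|e_f|\le Cr$. Let $\psi$ list the functions $f_l$ for all $i$, divided by $2dM(k+1)$ and padded with zeros. If $f$ lies in several $\mathcal F_i$, use the first. ∎

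**PROOF OF THEOREM 4.2(a), UPPER BOUND.** We may assume that $n$ is large enough for $\eta\le r$, since for bounded $n$ a constant estimator suffices. Rounding the observations to a grid of mesh $1/n$ changes every $\varphi(P,\mathbf H)$ by at most $C/n$. We may thus also assume that the data take finitely many values, which makes all choices in the algorithm measurable.

*Step 1: localization.* Fix $\mathbf H\in\mathcal N$ and a group with law $P$. Write $\Phi(P)$ for $\Phi(f\mapsto Pf)$. Consider the event $D(\mu,P)\le\eta$, which has probability at least $1-1/n$. If $G\in\mathcal B_i$ and $f$ attains (1) for $(G,P)$, then
$$\mu f+\bar G_if^c\ge W_2^2(G,P)-\eta-2\sqrt d\,r\ge W_2^2(\bar G_i,\mu)-2\eta-4\sqrt d\,r,$$
so $f\in\mathcal F_i$. On this event, therefore,
$$\Phi(P)=\min_i\min_{G\in\mathcal B_i}L(P,G,H_i)\ge\varphi(P,\mathbf H),\qquad |\Phi(P)-\varphi(\mu,\mathbf H)|\le\eta.\tag{11}$$
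The second assertion follows from (4), because $\bar G_i\in\mathcal B_i$.

*Step 2: the mean of the score.* The map $\Phi$ is 1-Lipschitz for the sup norm, and $Pf=a(f)\cdot P\psi+Pe_f$. On the same event, (11) shows that clipping cannot increase the error, so
$$\big|\varphi(\mu,\mathbf H)+\Psi(P\psi+\xi/b)-\Phi(P)\big|\le\frac{C|\xi|_1}b+\sup_f|(\mu'-P)e_f|.$$
Here $\mathbb E|\xi|_1\le C$, as $\xi$ has $M(k+1)$ coordinates.

Lemma B.4 and (7), applied to the class $\{|e|:e\in\mathcal E\}$, give
$$\mathbb E\sup_fPe_f^2\le C\,\mathbb E\sup_fP|e_f|\le C(r+\eta)\le Cr.$$
Applying (7) conditionally on $\mu$, and then Jensen's inequality, yields
$$\mathbb E\sup_f|(\mu'-P)e_f|\le C\eta\sqrt r\le C\varepsilon.$$

We now apply Lemma 3.1 conditionally on $(\mu,\mu')$. Off the event of Step 1, it shows that the conditional mean of the score is still bounded by $C$. Writing $\omega=(n\ell)^{-1/2}+\varepsilon$, we obtain
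$$\Big|\mathbb E[\text{score}\mid P]-\mathbb E\big[\Phi(P)1\{D(\mu,P)\le\eta\}\mid P\big]\Big|\le C\omega.\tag{12}$$
By (11), it follows that
$$\mathbb E\widetilde R(\mathbf H)\ge R(\mathbf H)-C\omega\qquad\text{for every }\mathbf H\in\mathcal N.\tag{13}$$

*Step 3: the mean near the optimum.* Take $\mathbf H^\circ\in\mathcal N$ within $\varepsilon$ of $\mathbf H^*$, and put $\delta=2\eta+2\tau\varepsilon$. Consider the score of $\mathbf H^\circ$ on the event of Step 1. By (4) and (11), every $P$ satisfies $\Phi(P)\le\varphi(P,\mathbf H^*)+\delta$.

Moreover, (4) shows that $\bar G_{i(P)}$ minimizes $L(P,\cdot,H^*_{i(P)})$ to within $\delta$. Unless $P$ is $(\delta,r)$-unstable, $\mathcal B_{i(P)}$ therefore contains an exact minimizer, and then $\Phi(P)\le\varphi(P,\mathbf H^*)+\tau\varepsilon$.

By Lemma B.3, the unstable groups add at most
$$C\delta^2r^{-p}\le Cn^{-3/4}\log n\le C\varepsilon$$
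to the mean. Hence (12) gives
$$\mathbb E\widetilde R(\mathbf H^\circ)\le V+C\omega.\tag{14}$$

*Step 4: fluctuations.* Let $\zeta=\max_{\mathcal N}|\widetilde R-\mathbb E\widetilde R|$. The first term of the score is controlled by (9). The second is bounded by $\eta e^\ell$, and $\log|\mathcal N|\le C\varepsilon^{-2\beta}$ by Lemma B.2. Hoeffding's inequality gives
$$\mathbb E\zeta\le\frac C{\sqrt m}\big(1+\eta\varepsilon^{-\beta}e^\ell\big)\le\frac C{\sqrt m}\big(1+n^{-\gamma}m^{\gamma/4}\big),$$
where we used $1-\beta\ge8\gamma$. The right side is at most $Cm^{-1/2}$ if $m\le n^4$, and at most $Cm^{-1/4}\le C/n$ otherwise.

Finally, (13) and (14) give
$$V\le R(\widetilde{\mathbf H})\le\widetilde V+\zeta+C\omega\le\widetilde R(\mathbf H^\circ)+\zeta+C\omega\le V+2\zeta+2C\omega.$$
Both errors are thus at most $2\zeta+2C\omega$. The mean of this bound is at most $C(\rho(m,n)+n^{-1/2-\gamma})$. ∎

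## Appendix C: Dimensions up to three

In low dimension a fixed multiscale family of features replaces the pilot sample.

**PROOF OF THEOREM 4.2(b).** In view of part (a), we need only the upper bound, and only for $\log m>n^{2\gamma}$.

*Step 1: features.* For $f\in\mathcal F$, the function $g=f-|\cdot|^2$ is a minimum of $k$ affine functions with bounded coefficients. Let $I_s$ be multilinear interpolation on the grid of mesh $2^{-s}$, with $I_{-1}=0$. Let $\lambda_{s,v}$ be the hat functions at the $N_s\le C2^{sd}$ nodes $v$ of this grid. They are nonnegative and sum to one. With $S=\lceil\log_2n\rceil$,
$$I_Sg=\sum_{s=0}^S\sum_va_{s,v}(f)\lambda_{s,v},\qquad a_{s,v}(f)=(g-I_{s-1}g)(v),\qquad \|g-I_Sg\|_\infty\le C/n.$$
Since $g$ is bounded and Lipschitz, $|a_{s,v}(f)|\le C2^{-s}$.

The coefficient $a_{s,v}(f)$ vanishes if $g$ is affine on a cube of the previous grid containing $v$. Now $g$ is affine on every cube that avoids a certain set of at most $k^2$ hyperplanes. So at most $C2^{s(d-1)}$ coefficients at level $s$ are nonzero.

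Take positive weights $\pi_s$ with sum $1/2$. Let $\psi$ have coordinates $|x|^2/(2d)$ and $\pi_s\lambda_{s,v}(x)$, so that $|\psi(x)|_1\le1$. Let $a(f)$ have coordinates $2d$ and $a_{s,v}(f)/\pi_s$. Then $\|f-a(f)\cdot\psi\|_\infty\le C/n$.

*Step 2: the cost of smoothing.* Put $w_s=\mathbb E\sup_f|\sum_va_{s,v}(f)\xi_{s,v}|$. Replacing $\mathcal F$ by a $2^{-s(d+1)}$-net changes $w_s$ by at most $C2^{-s}$. The logarithm of the size of this net is at most $C(s+1)$.

Setting to zero those $\xi_{s,v}$ that exceed $N_s^{1/7}$ in absolute value also costs at most $C2^{-s}$, by the eighth moment bound. The truncated variables are centered, so (6) gives
$$w_s\le C2^{-s}\Big(2^{s(d-1)/2}\sqrt{s+1}+2^{sd/7}(s+1)\Big).$$
If $d\le2$, then $w_s\le C2^{-s/3}$, and we take $\pi_s$ proportional to $2^{-s/6}$. If $d=3$, then $w_s\le C\sqrt{s+1}$, and we take equal weights. Thus
$$\mathbb E\sup_f|a(f)\cdot\xi|\le C+\sum_s\frac{w_s}{\pi_s}\le CK_d,$$
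where $K_d=1$ for $d\le2$ and $K_3=(\log n)^{5/2}$.

*Step 3: the estimator.* Let $\Psi_{\mathbf H}(z)$ be
$$\min_i\inf_{G\in\mathcal O_k}\Big[\sup_{f\in\mathcal F}\big(a(f)\cdot z+Gf^c\big)+\tau W_2^2(G,H_i)\Big],$$
clipped to $[0,(1+\tau)d]$. Give each group the score $T[\Psi_{\mathbf H},\psi]$, with $\ell=\min\{n,\frac14\log m\}$. By (1) and Lemma 3.1, this score is bounded by $Cm^{1/4}$. Its mean given $P$ is within $CK_d(n\ell)^{-1/2}$ of $\varphi(P,\mathbf H)$.

Minimize the average score over a $1/n$-net of values of $\mathbf H$. By Lemma B.2, the logarithm of the size of the net is at most $Cn^2$. Hoeffding's inequality bounds the expected maximal fluctuation by $Cnm^{-1/4}$. This is at most $C/n$, because $\log m>n^{2\gamma}$. Both expected errors are therefore at most $CK_d\,\rho(m,n)$. ∎

## Appendix D: Lower bounds

We first reduce to one global cluster. Let $x_1$ be the center of $\Theta$, and fix further distinct points $x_2,\dots,x_M\in\Theta$. Let $Q^\circ$ be a law on measures supported within distance $\Delta$ of $x_1$. Write $R^\circ$ and $V^\circ$ for its risk and value with one global cluster.

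**Lemma D.1.** *There is a constant $0<\Delta<1/2$ with the following property. If $Q=\pi_1Q^\circ+\sum_{i\ge2}\pi_i\delta_{\delta_{x_i}}$ and all $\pi_i\ge1/(2M)$, then*
$$V=\pi_1V^\circ,\qquad R(\mathbf H)-V\ge c\,\big(R^\circ(H_1)-V^\circ\big),$$
*where $H_1$ denotes a component of $\mathbf H$ nearest to $\delta_{x_1}$.*

*Proof.* Let $M\ge2$, and let $s_0$ be the least distance between the $x_i$. Taking $H_i=\delta_{x_i}$ gives $V\le\Delta^2$. Suppose that $R(\mathbf H)\le2\Delta^2$. By (3), each $\delta_{x_i}$ is within $C\Delta$ of some component of $\mathbf H$. For small $\Delta$ these components are distinct, and we label them $H_1,\dots,H_M$ accordingly.

A group located near $x_i$ has loss at most $C\Delta^2$ for $H_i$, and at least $\kappa(s_0-C\Delta)^2$ for the other components. For small $\Delta$, therefore, $R(\mathbf H)\ge\pi_1R^\circ(H_1)$. Since clearly $V\le\pi_1V^\circ$, this proves the identity, and the inequality for such $\mathbf H$. If $R(\mathbf H)>2\Delta^2$, the excess risk is at least $\Delta^2$, while $R^\circ$ is bounded. ∎

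With $\pi_i=1/M$, data from $Q$ can be simulated from data from $Q^\circ$. So it suffices to prove the minimax lower bounds for $M=1$, using measures supported within $\Delta$ of $x_1$.

Fix two points $y_0,y_1$ of that ball at distance $\Delta$ from each other. Put $P^{(s)}=s\delta_{y_0}+(1-s)\delta_{y_1}$, so that
$$W_2^2(P^{(s)},P^{(s')})=\Delta^2|s-s'|.$$

**PROOF OF THEOREM 4.2(a), LOWER BOUND.**

*Step 1: the term $m^{-1/2}$.* Take $k+1$ points on the line through $x_1$ in the first coordinate direction, placed symmetrically about $x_1$. Make the two outermost gaps smaller than any other gap. Let $P$ be uniform on these points.

A $k$-means solution for $P$ merges a closest pair. There are thus exactly two solutions $G^+,G^-$, and a reflection of the cube exchanges them. They are also the only minimizers of $\varphi(P,\cdot)$. For $|w|\le1$, let
$$Q_w=(1-2\alpha)\delta_P+\alpha(1+w)\delta_{G^+}+\alpha(1-w)\delta_{G^-}.$$
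Its risk is $R_w=R_0-\alpha wh$, where $h(H)=\varphi(G^-,H)-\varphi(G^+,H)$.

Fix $\alpha>0$ small. By compactness, every minimizer of $R_0$ is then close to $G^+$ or $G^-$, where $h\ne0$. By reflection, some minimizer has $h=h_0>0$. Hence $V_w=V_{-w}\le V_0-\alpha h_0w$ for $w>0$.

The excess risks of any $H$ under $Q_w$ and $Q_{-w}$ sum to $2R_0(H)-2V_w\ge2\alpha h_0w$. Since $\chi^2(Q_{\pm w},Q_0)=2\alpha w^2$, the choice $w=c/\sqrt m$ makes the three laws of the data pairwise within total variation $1/2$. Le Cam's bound gives $cm^{-1/2}$ for both errors. This settles the case $m<n$.

*Step 2: indistinguishable populations.* Let $m\ge n$, and put $\ell=\min\{n,\log m\}$ and $B=4\sqrt{n\ell}$. It remains to prove a lower bound $c/B$. We use a Fourier form of the moment matching of Tian et al. (2017) and Vinayak et al. (2019).

Write $P_t=P^{((1+\sin t)/2)}$, and regard laws of $t\in\mathbb R$ as laws of $P_t$. Let $u(t)$ be the mean under $P_t^{\otimes n}$ of a statistic bounded by one. This is a trigonometric polynomial of degree at most $n$. The identity $|1\pm\sin(t+iy)|=\cosh y\pm\sin t$ gives
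$$|u(t+iy)|\le\cosh^ny\le e^{ny^2/2}.$$
Shifting the contour then bounds its $j$th Fourier coefficient by $e^{-j^2/(2n)}$.

Let $K$ be a real even Schwartz function whose Fourier transform takes values in $[0,1]$ and equals one on $[-1,1]$. Put $K_B(t)=BK(Bt)$. If $\ell=n$, then $u*K_B=u$. Otherwise
$$\|u-u*K_B\|_\infty\le2ne^{-8\ell}\le2m^{-7}.$$

Given probability measures $\Lambda_0,\Lambda_1$ on $\mathbb R$, let $\sigma=(\Lambda_0-\Lambda_1)*K_B$. Its positive and negative parts $\sigma_+,\sigma_-$ have the same mass $\sigma_0$. Set
$$Q_0=\frac{\Lambda_0+\sigma_-}{1+\sigma_0},\qquad Q_1=\frac{\Lambda_1+\sigma_+}{1+\sigma_0}.$$
Then
$$(1+\sigma_0)\int u\,d(Q_0-Q_1)=\int(u-u*K_B)\,d(\Lambda_0-\Lambda_1).$$
The two laws of one group are thus within total variation $2m^{-7}$. The two laws of all the data are within $2m^{-6}<1/2$.

Below, $t_0=0$ and $t_1=\delta/B$ for a small constant $\delta$. The constants $c,C$ do not depend on $\delta$.

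*Step 3: excess risk.* Take $\Lambda_i=\delta_{t_i}$. The density of $\sigma$ is at most $C\delta B(1+B|t|)^{-3}$ in absolute value. Hence
$$\sigma_0\le C\delta,\qquad \int|t-t_i|^{1/2}\,d|\sigma|\le C\sqrt{\delta t_1}.$$
Given any $H$, choose $i\in\{0,1\}$ with $w=W_2(H,P_{t_i})\ge\frac12W_2(P_{t_0},P_{t_1})\ge c\sqrt{t_1}$. By (3),
$$\varphi(P_t,H)-\varphi(P_t,P_{t_i})\ge-2\sqrt\tau\,w\,\varphi(P_t,P_{t_i})^{1/2}\ge-Cw|t-t_i|^{1/2}.$$
At $t=t_i$ the left side is at least $\kappa w^2$. Therefore
$$(1+\sigma_0)\big(R_i(H)-R_i(P_{t_i})\big)\ge\kappa w^2-Cw\sqrt{\delta t_1}\ge ct_1$$
for small $\delta$. Every $H$ thus has excess risk at least $ct_1$ under one of the two laws, and Le Cam's bound applies.

*Step 4: value.* Take $\Lambda_0=\delta_0$ and $\Lambda_1=\frac12(\delta_{t_1}+\delta_{-t_1})$. The density of $\sigma$ is now a second difference, bounded by $C\delta^2B(1+B|t|)^{-3}$. Hence
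$$V(Q_0)\le R_0(P_0)\le C\int|t|\,d|\sigma|\le C\delta t_1.$$
On the other hand, (3) gives $V(Q_1)\ge cW_2^2(P_{t_1},P_{-t_1})\ge ct_1$. For small $\delta$ the two values differ by at least $ct_1/2$. Le Cam's bound completes the proof. ∎

**PROOF OF PROPOSITION 4.3.** By (4), (8) and (9),
$$\mathbb E\sup_{\mathbf H}|\widehat R-R|\le C(m^{-1/2}+n^{-1/2}),$$
which gives the upper bounds.

The lower bounds follow from Theorem 4.2 if $m\le n$ or if $n$ is bounded. It therefore suffices to show that, as $m,n\to\infty$, each error exceeds $c/\sqrt n$ with probability tending to one for a suitable $Q$. All inequalities about the data below hold in this sense. Lemma D.1, applied to both $Q$ and the law of $P_n^J$, reduces the problem to $M=1$.

We measure distances in units of $\Delta$ and identify $y_0,y_1$ with $0,1$. Write $P_*=P^{(1/2)}$, $P_n^j=P^{(s_j)}$ and $e_j=|s_j-1/2|$. Let $q_*$ and $q_j$ be the quantile functions of $P_*$ and $P^j_n$. On the line, $W_2$ is the $L^2$ distance between quantile functions.

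*Value.* For $Q=\delta_{P_*}$ we have $V=0$, while (3) gives
$$\widehat V\ge\frac\kappa{4m^2}\sum_{j,j'}|s_j-s_{j'}|\ge\frac c{\sqrt n}.$$

*Excess risk.* We shall find $Q$ such that
$$\widehat R(P_*)\le\frac C{\sqrt n},\qquad \widehat R(P_*)-\widehat V\ge\frac c{\sqrt n},\qquad R(H)-V\ge cW_2^2(H,P_*)-\frac1n\quad\text{for all }H.\tag{15}$$
This suffices. Indeed, (3) gives
$$\widehat R(P_*)-\widehat V\le2\sqrt\tau\,W_2(\widehat H,P_*)\,\widehat R(P_*)^{1/2}.$$
The first two bounds in (15) then imply $W_2^2(\widehat H,P_*)\ge c/\sqrt n$, and the third gives the claim.

We need one inequality. For $G\in\mathcal O_2$ and $e=|s-1/2|$,
$$W_2^2(G,P^{(s)})+W_2^2(G,P_*)\ge e-e^2.\tag{16}$$
To prove it, project $G$ onto the line and apply the parallelogram identity to quantile functions. The left side is then at least $e/2$ plus twice the 2-means cost of masses $\frac12,e,\frac12-e$ placed at $0,\frac12,1$. That cost is $e(1-2e)/4$, which gives (16).

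*Case 1: $k\ge3$, or $k=2$ and $\tau\le1$.* Take $Q=\delta_{P_*}$. The first bound in (15) follows from $\varphi(P^j_n,P_*)\le e_j$, and the third from (3).

Put $\lambda=1/(1+\tau)$ if $k\ge3$, and $\lambda=1$ otherwise. Let $G_j\in\mathcal O_k$ have quantile function $(1-\lambda)q_*+\lambda q_j$. Then $L(P_n^j,G_j,P_*)$ equals $\kappa e_j$ or $\tau e_j$, respectively. By (3) or (16), it exceeds $\varphi(P_n^j,P_*)$ by at most $e_j^2$. The average of the $e_j^2$ is at most $C/n$.

Now replace $P_*$ by the measure whose quantile function is the average of those of the $G_j$. This lowers the average cost by
$$\tau\lambda^2\Big\|\frac1m\sum_jq_j-q_*\Big\|_{L^2}^2.$$
On the interval $(\frac12-n^{-1/2},\frac12)$ we have $q_*=0$, while $m^{-1}\sum_jq_j\ge c$ by the central limit theorem and the law of large numbers. The gain is thus at least $c/\sqrt n$, which proves the second bound.

*Case 2: $k=2$ and $\tau>1$.* Take $Q=(1-\alpha)\delta_{P_*}+\alpha\delta_{P'}$, where $P'=P^{(1/2+n^{-1/2})}$. Put $w=W_2(H,P_*)$. The triangle inequality gives
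$$\tau W_2^2(G,H)\ge W_2^2(G,P_*)-\frac\tau{\tau-1}w^2.$$
With (16), this yields $\varphi(P',H)\ge n^{-1/2}-n^{-1}-Cw^2$, whereas $\varphi(P',P_*)\le n^{-1/2}$. Thus
$$R(H)-R(P_*)\ge\big((1-\alpha)\kappa-C\alpha\big)w^2-\frac1n.$$
This is the third bound in (15) once $\alpha$ is a small constant. The first bound holds as in Case 1.

The variables $\sqrt n(s_j-\frac12)$ have bounded second moments and converge in law to $(1-\alpha)N(0,\frac14)+\alpha N(1,\frac14)$. This law has a unique median $z_0>0$. Put $s=\frac12+z_0/\sqrt n$. By (16),
$$\widehat R(P_*)-\widehat R(P^{(s)})\ge\frac1m\sum_j\big(e_j-e_j^2-|s_j-s|\big)\ge\frac c{\sqrt n},$$
because the median is the unique minimizer of the mean absolute deviation. This is the second bound in (15). ∎
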